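\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Quantized Linear Maps without Gaussian Inputs:\\
Subgaussianity from One Layer to Exponential Depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Hoeffding inequality for quantized linear forms in arbitrary independent subgaussian variables. If $W$ is any matrix with unit rows and $x$ has independent standardized subgaussian coordinates, then the subgaussian norm of $\sgn(Wx)$ is at most a constant multiple of $\op{W}+(\sum_{i,j}w_{ij}^4)^{1/2}$. No density is assumed, both terms are necessary, and after centering the bound holds for all quantizers of bounded variation. It determines, up to an absolute constant, the subgaussian norm of $\sgn(Ax)$ for every sign matrix $A$ and uniform $x\in\{-1,1\}^n$.

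As an application, we show that a random sign network of width $n$ keeps every normalized subgaussian input subgaussian, conditionally on the weights, with one constant for all layers up to depth $e^{cn}$. The weights may be Gaussian or binary. The statement is false at depth $e^{Cn}$.
\end{abstract}

\section{Introduction: Beyond Gaussian Inputs}

When is the quantized vector $Y=\sgn(Wx)$ subgaussian with a dimension-free constant? Bombari raised this question for a square Gaussian matrix $W$ and a standard Gaussian vector $x$, and Zou and Vershynin~\cite{ZV} answered it. Their proof, like an earlier one of Barber and Kolar~\cite[Lemma~4.5]{BK}, extracts independent Gaussian noise from $Wx$ and uses it to smooth the sign function. A discrete input contains no such noise. In particular, the argument cannot be applied a second time, to the output $Y$. This paper removes the Gaussian assumption in two settings.

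\begin{itemize}
\item \textbf{Every matrix (Theorem~\ref{thm:main}):}
For an input with independent subgaussian coordinates and a deterministic matrix, we obtain an optimal bound with two terms. The first is the operator norm, as in the Gaussian case. The second is the $\ell_2$ norm of the Berry--Esseen error bounds of the individual rows. There is no logarithmic loss and no restriction on the number of rows.

\item \textbf{Every subgaussian input, at exponential depth (Section~\ref{sec:deep}):}
For random matrices, the coordinates of the input need not be independent, and the map can be iterated $e^{cn}$ times with a uniform bound. The proof applies Theorem~\ref{thm:main} with the roles of weights and data exchanged.
\end{itemize}

Throughout, $\sgn(0)=1$. The letters $C,c$ denote positive constants that may change from line to line and depend only on the subgaussian parameter $K$.

\section{Main Result: Hoeffding's Inequality for Quantized Linear Forms}

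For a random vector $Y$, write $\|Y\|_{\psi_2}=\sup_{\|v\|_2=1}\|\ip vY\|_{\psi_2}$ and $\|Y\|_{L^p}=(\E\|Y\|_2^p)^{1/p}$. We use the standard equivalent descriptions of the $\psi_2$ norm by tails and moments~\cite[Section~2.5]{HDP}. The total variation of $\phi:\R\to\R$ is denoted by $\TV(\phi)$.

\begin{definition}[Matrix parameter]
For an $m\times n$ matrix $W=(w_{ij})$ with rows $w_1,\ldots,w_m\in S^{n-1}$, set
\[
\rho_i=\Big(\sum_j w_{ij}^4\Big)^{1/2},\qquad
\Lambda(W)=\op W+\|\rho\|_2=\op W+\Big(\sum_{i,j}w_{ij}^4\Big)^{1/2}.
\]
\end{definition}

\begin{theorem}[Hoeffding inequality for quantized linear forms]\label{thm:main}
Let $x\in\R^n$ have independent coordinates with mean $0$, variance $1$ and $\|x_j\|_{\psi_2}\le K$. Let $W$ be an $m\times n$ matrix with unit rows, and let $\phi_i:\R\to\R$ satisfy $\TV(\phi_i)\le b_i$. Then $F=\sum_{i=1}^m\phi_i(\ip{w_i}{x})$ satisfies
\begin{equation}\label{eq:main}
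\|F-\E F\|_{\psi_2}\le C\,\Lambda(W)\,\|b\|_2 .
\end{equation}
\end{theorem}

The Gaussian case is known. There, \cite{ZV} gives \eqref{eq:main} with the square root of the condition number of $WW^\top$ in place of $\Lambda(W)$. The Brascamp--Lieb inequality in the form of Chen, Dafnis and Paouris~\cite[Theorem~1(i)]{CDP}, combined with Hoeffding's lemma, improves this factor to $\op W$. Beyond the Gaussian case, Roth~\cite{Roth} treats a class of measures that includes the strongly log-concave and log-smooth ones. Under a logarithmic Sobolev inequality, Bobkov and G\"otze~\cite{BG} bound the fluctuations of a sum of $m$ threshold functions by order $m^{2/3}$, against $m^{1/2}$ in \eqref{eq:main} when $\Lambda(W)$ is bounded. These results do not cover dense matrices acting on the discrete cube. On the cube the Gaussian bounds are in fact false (Remark~\ref{rem:sharp}).

We use two classical tools. Write $S_i=\ip{w_i}{x}$ and let $\gamma$ be a standard normal variable. Since $\sum_j|w_{ij}|^3\le\rho_i$, the Berry--Esseen theorem gives
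\begin{equation}\label{eq:BE}
|\E\phi(S_i)-\E\phi(\gamma)|\le C\rho_i\TV(\phi).
\end{equation}
The second tool is Krivine's form of Grothendieck's inequality~\cite[Theorem~1.f.14]{LT}: every bounded linear operator $\mathcal T$ between real Banach lattices satisfies
\begin{equation}\label{eq:krivine}
\Big\|\Big(\sum_{j=1}^n|\mathcal Th^{(j)}|^2\Big)^{1/2}\Big\|
\le 2\,\|\mathcal T\|\,\Big\|\Big(\sum_{j=1}^n|h^{(j)}|^2\Big)^{1/2}\Big\|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that all $b_i>0$ and $\|b\|_2=1$. Write $\Lambda=\Lambda(W)$. After treating smooth functions, we cut each $\phi_i$ into dyadic frequency bands and integrate by parts in each band. The errors caused by the discreteness of $x$ are sums of the same type as the one being estimated, and \eqref{eq:krivine} allows us to absorb them.

\medskip
\noindent\emph{Step 1: Smooth functions.}
We first prove \eqref{eq:main} for bounded $\phi_i\in C^2$ with $|\phi_i'|,|\phi_i''|\le b_i$, in place of the variation bound. In this step the $x_j$ may have arbitrary variances.

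Fix $t>0$ such that the event $\{F-\E F>t\}$ has positive probability $e^{-H}$, and let $y$ have the law of $x$ conditioned on this event. Let $\mu_j$ be the law of $x_j$, and let $\nu_j$ be the conditional law of $y_j$ given $y_{<j}$. Denote by $m_j$ the mean of $\nu_j$ and by $H_j$ its relative entropy with respect to $\mu_j$. The chain rule gives $\sum_j\E H_j=H$. From the inequality $\int u\,d\nu_j\le H_j+\log\int e^u\,d\mu_j$ we get
\begin{gather}
|m_j|\le C\sqrt{H_j},\qquad \int s^2\,d\nu_j(s)\le C(1+H_j),\label{eq:ent1}\\
\Big|\int u\,d\nu_j-\int u\,d\mu_j\Big|\le C\sqrt{H_j}\quad\text{if }|u(s)|\le s^2\text{ and }H_j\le1.\label{eq:ent2}
\end{gather}
For \eqref{eq:ent1}, test with linear functions and with $s^2/K^2$. For \eqref{eq:ent2}, test with $\pm c\sqrt{H_j}\,u$ and use that $u(x_j)$ is subexponential.

Let $x,x'$ be independent copies of the input, independent of $y$. Put $z_j=y_j-m_j$ if $H_j\le1$, and $z_j=x_j'$ otherwise. By \eqref{eq:ent1}, $\E\|y-z\|_2^2\le CH$. As a function on $\R^n$, $F$ is $\op W$-Lipschitz, so
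\[
|\E F(y)-\E F(z)|\le C\op W\sqrt H.
\]
Now replace $z_j$ by $x_j$, one coordinate at a time. Condition on $y_{<j},x'_{<j},x_{>j}$ and consider $u(s)=F(z_{<j},s,x_{>j})$. Then $|u''|\le\beta_j:=\sum_ib_iw_{ij}^2$. Both $z_j$ and $x_j$ are conditionally centered, so we may subtract from $u$ its tangent line at $0$. After this, $|u(s)|\le\beta_js^2$ and $|u'(s)|\le\beta_j|s|$. If $H_j>1$, the replacement does not change the conditional expectation. If $H_j\le1$, it changes it by at most $C\beta_j\sqrt{H_j}$: use \eqref{eq:ent1} to undo the shift by $m_j$, and then \eqref{eq:ent2}. Hence
\[
|\E F(z)-\E F(x)|\le C\|\beta\|_2\sqrt H\le C\sum_ib_i\rho_i\sqrt H\le C\|\rho\|_2\sqrt H.
\]
Thus $t\le\E F(y)-\E F(x)\le C\Lambda\sqrt H$. This is the required upper tail bound, and the lower tail is treated in the same way.

\medskip
\noindent\emph{Step 2: Frequency bands.}
In Steps 2--7 we assume that $|x_j|\le M$, where $M$ depends only on $K$. Fix an even integer $p\ge2$ and put $\sigma=\sqrt p\,\Lambda$. Let $B<\infty$ be the supremum of $\|F-\E F\|_{L^p}$ over all choices of $\phi_i$ with $\TV(\phi_i)\le b_i$. Our goal is $B\le C\sigma$.

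Let $L\ge1$ be a large constant. It will be fixed in Step~7, and until then $C$ does not depend on it. For $N\in\{1,2,4,\ldots\}$ define
\[
\delta_i=L\sqrt p\,\rho_i+\sigma b_i,\qquad I_N=\{i:N\delta_i\le1\}.
\]
Only finitely many $I_N$ are nonempty, and
\begin{equation}\label{eq:cutoff}
\sum_ib_i\delta_i\le2L\sigma,\qquad
\rho_i\le\frac1{L\sqrt p\,N}\ \text{ and }\ b_i\le\frac1{\sigma N}\ \text{ for }i\in I_N.
\end{equation}
Let $\mathcal B_N$ be the space of real functions $h(t)=\int_{-N}^N\hat h(\xi)e^{\ii\xi t}\,d\xi$ with finite norm
\[
|h|_N=\Big(N\int|\hat h|^2\Big)^{1/2}=\sqrt{N/2\pi}\,\|h\|_{L^2(\R)}.
\]
Call a family $(h_i)_{i\in I_N}$ in $\mathcal B_N$ \emph{admissible} if $|h_i|_N\le b_i$ for all $i$. Taking suprema over admissible families, define
\[
A_N=\sup\Big\|\sum_{i\in I_N}\big(h_i(S_i)-\E h_i(S_i)\big)\Big\|_{L^p},\qquad
Q_N=\sup\big\|(h_i(S_i))_{i\in I_N}\big\|_{L^{2p}}.
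\]
Define $D_N$ as $A_N$, with the extra condition that every $\hat h_i$ vanishes on $[-N/2,N/2]$. All three are finite, because $\|h\|_\infty\le\sqrt2\,|h|_N$.

Split an admissible $h_i$ into its parts with frequencies $|\xi|\le1/2$ and $N'/2<|\xi|\le N'$, for dyadic $N'\le N$. The first part has two derivatives bounded by $b_i/\sqrt N$, so Step~1 applies to it. The part indexed by $N'$ has $|\cdot|_{N'}$-norm at most $b_i\sqrt{N'/N}$, and $I_N\subset I_{N'}$. Therefore $A_N\le C\sigma/\sqrt N+\sum_{N'\le N}\sqrt{N'/N}\,D_{N'}$. Summing over dyadic $N$,
\begin{equation}\label{eq:A}
\sum_NA_N\le C\sigma+C\sum_ND_N.
\end{equation}

Next, an admissible family has $\TV(h_i^2)\le2\|h_i\|_{L^2(\R)}\|h_i'\|_{L^2(\R)}\le Cb_i^2\le Cb_i/(\sigma N)$. By \eqref{eq:BE} and \eqref{eq:cutoff}, also $\E h_i(S_i)^2\le Cb_i^2/N$. The definition of $B$, applied to the functions $h_i^2$, gives $Q_N^2\le C/N+CB/(\sigma N)$. That is,
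\begin{equation}\label{eq:Q}
\sigma Q_N\le CN^{-1/2}\sqrt{\sigma^2+\sigma B}.
\end{equation}

\medskip
\noindent\emph{Step 3: Band-limited brackets.}
We show that
\begin{equation}\label{eq:B}
B\le CL\sigma+C\sum_ND_N.
\end{equation}
By the Jordan decomposition, it suffices to consider nondecreasing $\phi_i$. Let $\zeta$ be a real even Schwartz function such that $\int\zeta(t)e^{-\ii\xi t}dt$ equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Put
\[
\omega(t)=\frac{\sin^2(t/2)}{t^2}+\frac{\cos^2(t/2)}{(t-\pi)^2}\ge\frac c{1+t^2},
\qquad u^\pm=\one_{[0,\infty)}*\zeta\pm C\omega.
\]
For $C$ large, $u^-\le\one_{(0,\infty)}\le\one_{[0,\infty)}\le u^+$. The difference $u^+-u^-$ is integrable, and the derivatives of $u^\pm$ are integrable with spectrum in $[-1,1]$.

For $i\in I_1$, let $N_i$ be the largest $N$ with $i\in I_N$, and set
\[
\phi_i^\pm(t)=\phi_i(-\infty)+\int u^\pm(N_i(t-s))\,d\phi_i(s),\qquad F^\pm=\sum_{i\in I_1}\phi_i^\pm(S_i).
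\]
Then $\phi_i^-\le\phi_i\le\phi_i^+$, $\TV(\phi_i^\pm)\le Cb_i$ and $\int(\phi_i^+-\phi_i^-)\le Cb_i\delta_i$. By \eqref{eq:BE}, $\E(\phi_i^+-\phi_i^-)(S_i)\le Cb_i\delta_i$. A term with $i\notin I_1$ differs from its mean by at most $b_i\le b_i\delta_i$. So \eqref{eq:cutoff} gives
\[
|F-\E F|\le|F^+-\E F^+|+|F^--\E F^-|+CL\sigma.
\]
The functions $\phi_i^\pm*\zeta$ have two derivatives bounded by $Cb_i$, and contribute at most $C\sigma$ by Step~1. The remainder $\phi_i^\pm-\phi_i^\pm*\zeta$ is continuous and integrable. Its Fourier transform is supported in $1/2\le|\xi|\le N_i$ and is bounded by $Cb_i/|\xi|$. Hence its part with frequencies $N/2<|\xi|\le N$ has $|\cdot|_N$-norm at most $Cb_i$, and vanishes unless $i\in I_N$. This proves \eqref{eq:B}.

\medskip
\noindent\emph{Step 4: An exact integration by parts.}
Fix $N$ and an admissible family $(f_i)$ as in the definition of $D_N$. In Steps 4--6 the index $i$ runs over $I_N$.

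Let $\chi_j(s)=\E e^{\ii sx_j}$. There is a constant $c_0\in(0,1]$ such that, for $|s|\le c_0$, we have $\chi_j(s)\ne0$ and the logarithmic derivative $\ell_j=\chi_j'/\chi_j$ satisfies $|\ell_j(s)+s|\le|s|/2$. Truncate the matrix by setting $\tilde w_{ij}=w_{ij}\one_{\{N|w_{ij}|\le c_0\}}$. For $L\ge2/c_0$,
\begin{equation}\label{eq:trunc}
|w_{ij}-\tilde w_{ij}|\le Nw_{ij}^2/c_0,\qquad \|w_i-\tilde w_i\|_2\le N\rho_i/c_0\le1/2.
\end{equation}
The function $\theta_i(\xi)=\prod_j\chi_j(\tilde w_{ij}\xi)$ does not vanish on $[-N,N]$. Its logarithmic derivative $\sum_j\tilde w_{ij}\ell_j(\tilde w_{ij}\xi)$ has real part at most $-\xi\|\tilde w_i\|_2^2/2\le-\xi/4$ on $[0,N]$. Thus
\begin{equation}\label{eq:theta}
|\theta_i(\eta)/\theta_i(\xi)|\le e^{-(\eta^2-\xi^2)/8},\qquad0\le\xi\le\eta\le N.
\end{equation}
Define $g_i,g_{ij}\in\mathcal B_N$ by
\[
\hat g_i(\xi)=\ii\int_\xi^N\frac{\theta_i(\eta)}{\theta_i(\xi)}\hat f_i(\eta)\,d\eta,\qquad
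\hat g_{ij}(\xi)=-\ii\,\ell_j(\tilde w_{ij}\xi)\,\hat g_i(\xi)\qquad(0<\xi\le N),
\]
and by conjugate symmetry for $\xi<0$. The second formula then holds for negative $\xi$ as well. Differentiating $e^{\ii\xi t}/\theta_i(\xi)$ in $\xi$ shows that
\[
e^{\ii\eta t}-\theta_i(\eta)=\int_0^\eta\frac{\theta_i(\eta)}{\theta_i(\xi)}\Big(\ii t-\frac{\theta_i'(\xi)}{\theta_i(\xi)}\Big)e^{\ii\xi t}\,d\xi.
\]
Multiply by $\hat f_i(\eta)$, integrate over $0<\eta<N$, and take twice the real part. We obtain, for some constant $\kappa_i$,
\begin{equation}\label{eq:stein}
f_i(t)-\kappa_i=tg_i(t)-\sum_j\tilde w_{ij}g_{ij}(t).
\end{equation}
Let $\E_j$ denote expectation in $x_j$ alone. Since $\E x_je^{\ii sx_j}=-\ii\ell_j(s)\chi_j(s)$, we have $\E_j[x_jg_i(S_i)]=\E_jg_{ij}(S_i)$ whenever $\tilde w_{ij}\neq0$. Introduce the following functions of $x$:
\[
V_j=\sum_i\tilde w_{ij}g_i(S_i),\quad Z_j=\sum_i\tilde w_{ij}g_{ij}(S_i),\quad U_j=x_jV_j-Z_j,\quad
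R=\sum_i\ip{w_i-\tilde w_i}{x}g_i(S_i).
\]
Summing \eqref{eq:stein} over $i$ gives
\begin{equation}\label{eq:div}
G:=\sum_i\big(f_i(S_i)-\kappa_i\big)=\sum_jU_j+R,\qquad \E_jU_j=0.
\end{equation}

We also record two bounds for $a_i=|\hat f_i|+N|\hat g_i|$:
\begin{equation}\label{eq:a}
N\int a_i^2\le Cb_i^2,\qquad \int a_i|\theta_i|\le Cb_iN^{-2}.
\end{equation}
For $\eta\ge N/2$, the right side of \eqref{eq:theta} is at most $e^{-N(\eta-\xi)/16}$. Young's convolution inequality gives $|g_i|_N\le16b_i/N$, and the first bound follows. For the second, \eqref{eq:theta} gives $\int|\hat f_i\theta_i|\le e^{-N^2/32}b_i$, and the same quantity bounds $|\hat g_i\theta_i|$ pointwise.

\medskip
\noindent\emph{Step 5: Error vectors.}
Call $T=(T_j)_{j\le n}$ an \emph{error vector} if $T_j=\sum_ih_{ij}(S_i)$ for deterministic $h_{ij}\in\mathcal B_N$ with $|\hat h_{ij}|\le Cw_{ij}^2a_i$. We claim that
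\begin{equation}\label{eq:T}
\|T\|_{L^p}\le\frac C{\sqrt p\,N}\Big(\frac{A_N}L+\frac\sigma N\Big).
\end{equation}
Consider the Banach lattice of families $h=(h_i)$ in $L^2(\R)$, with the pointwise order and the norm $\max_i\sqrt{N/2\pi}\,\|h_i\|_{L^2(\R)}/b_i$. Let $\Pi$ be the orthogonal projection of $L^2(\R)$ onto $\mathcal B_N$. The operator
\[
\mathcal Th=\sum_i\big((\Pi h_i)(S_i)-\E(\Pi h_i)(S_i)\big)
\]
maps this lattice to $L^p$ with norm $A_N$. Apply \eqref{eq:krivine} to $h^{(j)}=(h_{ij})_i$. By \eqref{eq:a} and \eqref{eq:cutoff},
\[
\|T-\E T\|_{L^p}\le2A_N\max_i\frac1{b_i}\Big(\sum_j|h_{ij}|_N^2\Big)^{1/2}\le CA_N\max_i\rho_i\le\frac{CA_N}{L\sqrt p\,N}.
\]
Since $|\E e^{\ii\xi S_i}|\le|\theta_i(\xi)|$, the second bound in \eqref{eq:a} gives $|\E h_{ij}(S_i)|\le Cw_{ij}^2b_iN^{-2}$. So $\|\E T\|_2\le CN^{-2}\sum_ib_i\rho_i\le C\Lambda N^{-2}$, and \eqref{eq:T} follows.

\medskip
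\noindent\emph{Step 6: The estimate in one band.}
Put $\Gamma=\sigma Q_N+A_N/L+\sigma/N$. We show that $\|G\|_{L^p}\le C\Gamma$. Define random vectors $G^*,U^*\in\R^n$ by
\[
G_j^*=\sup_{|s|\le2M}|G(x+se_j)-G(x)|,\qquad
U_j^*=\sup_{|s|\le2M}\big(M|V_j|+|Z_j|\big)(x+se_j).
\]
Let $G^{(j)}$ and $U_j^{(j)}$ be the values of $G$ and $U_j$ after resampling $x_j$. Since $p$ is even, $|s^{p-1}-t^{p-1}|\le\frac{p-1}2(s^{p-2}+t^{p-2})|s-t|$. By $\E_jU_j=0$ and exchangeability,
\[
\E G^{p-1}U_j=\tfrac12\,\E\big(G^{p-1}-(G^{(j)})^{p-1}\big)\big(U_j-U_j^{(j)}\big)\le p\,\E G^{p-2}G_j^*U_j^*.
\]
Multiplying \eqref{eq:div} by $G^{p-1}$ and using H\"older's inequality, we get
\begin{equation}\label{eq:moment}
\|G\|_{L^p}^2\le p\,\|G^*\|_{L^p}\|U^*\|_{L^p}+\|G\|_{L^p}\|R\|_{L^p}.
\end{equation}
By Taylor's formula,
\begin{align*}
G_j^*&\le C|\partial_jG(x)|+C\int_{-2M}^{2M}|\partial_j^2G(x+se_j)|\,ds,\\
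U_j^*&\le C|V_j(x)|+|Z_j(x)|+C\int_{-2M}^{2M}\big(|\partial_jV_j|+|\partial_jZ_j|\big)(x+se_j)\,ds.
\end{align*}
For each fixed $s$, the following are error vectors:
\[
\begin{array}{ll}
T_j&h_{ij}(t)\\ \hline
N^{-2}\partial_j^2G(x+se_j)&N^{-2}w_{ij}^2f_i''(t+sw_{ij})\\
V_j(x)-\sum_iw_{ij}g_i(S_i)\qquad&(\tilde w_{ij}-w_{ij})g_i(t)\\
Z_j(x)&\tilde w_{ij}g_{ij}(t)\\
\partial_jV_j(x+se_j)&\tilde w_{ij}^2g_i'(t+sw_{ij})\\
\partial_jZ_j(x+se_j)&\tilde w_{ij}^2g_{ij}'(t+sw_{ij}).
\end{array}
\]
Indeed, a translation preserves the modulus of the Fourier transform, and a derivative multiplies it by at most $N$. The rest follows from \eqref{eq:trunc}, from $|\hat g_{ij}|\le2N|\tilde w_{ij}||\hat g_i|$, and from $N|\tilde w_{ij}|\le1$.

The two remaining vectors are $\nabla G=\sum_if_i'(S_i)w_i$ and $\sum_ig_i(S_i)w_i$. By the definition of $Q_N$, their $L^p$ norms are at most $\op WNQ_N$ and $16\op WQ_N/N$. Together with \eqref{eq:T} and Minkowski's integral inequality, this gives
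\[
\sqrt p\,\|G^*\|_{L^p}\le CN\Gamma,\qquad \sqrt p\,\|U^*\|_{L^p}\le C\Gamma/N.
\]
Finally, Cauchy--Schwarz, Hoeffding's inequality and \eqref{eq:trunc} give
\[
\|R\|_{L^p}\le\Big(\sum_i\|\ip{w_i-\tilde w_i}{x}\|_{L^{2p}}^2\Big)^{1/2}\frac{16Q_N}N\le C\sqrt p\,\|\rho\|_2Q_N\le C\Gamma.
\]
So \eqref{eq:moment} yields $\|G\|_{L^p}\le C\Gamma$. Centering $G$ and taking the supremum over $(f_i)$, we conclude that
\begin{equation}\label{eq:D}
D_N\le C\big(\sigma Q_N+A_N/L+\sigma/N\big).
\end{equation}

\medskip
\noindent\emph{Step 7: Summing over the bands.}
Sum \eqref{eq:D} over dyadic $N$ and insert \eqref{eq:A} and \eqref{eq:Q}:
\[
\sum_ND_N\le C\sqrt{\sigma^2+\sigma B}+\frac CL\sum_ND_N.
\]
The sum is finite. Fix $L\ge2/c_0$ so large that $C/L\le1/2$. Then \eqref{eq:B} gives $B\le C\sqrt{\sigma^2+\sigma B}$, and hence $B\le C\sqrt p\,\Lambda$. Since $p$ was an arbitrary even integer, the theorem holds for bounded inputs.

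\medskip
\noindent\emph{Step 8: Unbounded inputs.}
Choose $M_0=M_0(K)$ so that $\Prob(|x_j|\le M_0)\ge1/2$ and the variance $\tau_j^2$ of $x_j$ given this event lies in $[1/2,2]$. We can realize the input as
\[
x_j=z_j+\varepsilon_j\tau_jy_j.
\]
Here $\varepsilon_j$ is the indicator of $|x_j|\le M_0$. The variable $z_j$ equals $\E[x_j\mid\varepsilon_j=1]$ if $\varepsilon_j=1$, and equals $x_j$ otherwise. The $y_j$ are independent, standardized, bounded by $M=3M_0$, and independent of $(z,\varepsilon)$. The $z_j$ are independent and centered, and $\|z_j\|_{\psi_2}\le K$ by Jensen's inequality.

Put $s_i^2=\sum_jw_{ij}^2\varepsilon_j\tau_j^2$ and $v_i^2=\E s_i^2\ge1/4$, and let $J=\{i:s_i^2\ge1/8\}$. The matrix $(w_{ij}\varepsilon_j\tau_j/s_i)_{i\in J,\,j\le n}$ has unit rows and parameter at most $16\Lambda$. By the bounded case, applied conditionally on $(z,\varepsilon)$,
\[
F_1=\sum_{i\in J}\big(\phi_i(S_i)-\E_y\phi_i(S_i)\big)
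\]
has $\psi_2$ norm at most $C\Lambda$. The function $\Phi_i(t)=\E\phi_i(t+v_i\gamma)$ has two derivatives bounded by $Cb_i$. By Step~1, $F_2=\sum_{i\le m}\Phi_i(\ip{w_i}z)$ satisfies $\|F_2-\E F_2\|_{\psi_2}\le C\Lambda$. Moreover,
\[
|F-F_1-F_2|\le C\sum_{i\le m}b_i\big(\rho_i+|s_i^2-v_i^2|\big).
\]
For $i\in J$ this follows from \eqref{eq:BE} and a comparison of the normal laws with variances $s_i^2$ and $v_i^2$. For $i\notin J$ the term is at most $b_i$, while $|s_i^2-v_i^2|\ge1/8$. By Hoeffding's inequality, $\|s_i^2-v_i^2\|_{\psi_2}\le C\rho_i$. Hence $\|F-F_1-F_2\|_{\psi_2}\le C\Lambda$, and \eqref{eq:main} follows by centering.
\end{proof}

\begin{corollary}\label{cor:sign}
Let $x$ and $W$ be as in Theorem~\ref{thm:main}. If $Y=\phi(Wx)$ coordinatewise, then $\|Y-\E Y\|_{\psi_2}\le C\TV(\phi)\Lambda(W)$. For the sign function no centering is needed:
\begin{equation}\label{eq:sign}
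\|\sgn(Wx)\|_{\psi_2}\le C\Lambda(W).
\end{equation}
If $A\in\{-1,1\}^{m\times n}$ is arbitrary and $x$ is uniform on $\{-1,1\}^n$, then, with absolute constants,
\begin{equation}\label{eq:twosided}
c\,\frac{\op A}{\sqrt n}\le\|\sgn(Ax)\|_{\psi_2}\le C\,\frac{\op A}{\sqrt n}.
\end{equation}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main} for $\phi_i=v_i\phi$, $v\in S^{m-1}$. By \eqref{eq:BE}, $\|\E\sgn(Wx)\|_2\le C\|\rho\|_2$, which gives \eqref{eq:sign}. For $W=A/\sqrt n$ we have $\|\rho\|_2=\sqrt{m/n}\le\op W$, so the upper bound in \eqref{eq:twosided} follows. For $Y=\sgn(Ax)$, symmetry gives $\E Yx^\top=\alpha W$ with $\alpha=n^{-1/2}\E|x_1+\dots+x_n|\ge c$. For unit vectors $u,v$ we get $\alpha\ip v{Wu}=\E\ip vY\ip ux\le\|\ip vY\|_{L^2}$, which proves the lower bound.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
Let $x$ be uniform on a cube. Take disjoint sets $J_1,\ldots,J_m$ of coordinates, each of even size $k$, and one more coordinate $x_0$. Let $w_i$ be proportional to $\epsilon e_0+\sum_{j\in J_i}e_j$, where $0<\epsilon<1$. As $\epsilon\to0$, we have $WW^\top\to I_m$ and $\|\rho\|_2\to\sqrt{m/k}$. The coordinate $x_0$ breaks every tie, so $Y=\sgn(Wx)$ satisfies $\E[Y_i\mid x_0]=\binom k{k/2}2^{-k}x_0$. Therefore $\|Y\|_{\psi_2}\ge c(1+\sqrt{m/k})$, although the condition number tends to $1$. Repeating each row $r$ times multiplies $\|Y\|_{\psi_2}$ and both terms of $\Lambda(W)$ by $\sqrt r$. Thus \eqref{eq:sign} is optimal whatever the relative size of the two terms.

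Bounded variation cannot be weakened to boundedness in Theorem~\ref{thm:main}. After an arbitrarily small perturbation of $W$, every map $x\mapsto\ip{w_i}x$ is injective on the cube. One can then choose $\phi_i$ with values $\pm1$ so that $\phi_i(S_i)=x_1$ for all $i$.
\end{remark}

\begin{remark}[Sources of the method]
Step~1 combines a coupling in the style of Marton~\cite{Marton} with Lindeberg's replacement. The brackets in Step~3 are crude Beurling--Selberg functions~\cite{Vaaler}. Identity \eqref{eq:stein} is a Stein equation, solved in Fourier variables in the spirit of Tikhomirov~\cite{Tikh}, and \eqref{eq:moment} follows Chatterjee's method of exchangeable pairs~\cite{Chat}. Step~8 adapts the splitting idea of \cite{BK,ZV}, with the bounded part of the input playing the role of the Gaussian noise.
\end{remark}

\section{Application: Deep Sign-Quantized Networks}\label{sec:deep}

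We return to Bombari's question and allow general inputs, general weights and many layers. The notation $\|\cdot\|_{\psi_2\mid W}$ refers to the randomness of the input, with all weight matrices fixed.

\begin{theorem}[Subgaussianity up to exponential depth]\label{thm:deep}
Let $W_1,W_2,\ldots$ be $n\times n$ matrices whose entries are all i.i.d.\ and symmetric, with variance $1$ and $\psi_2$ norm at most $K$. Let $x\ne0$ be a random vector in $\R^n$, independent of these matrices, such that
\begin{equation}\label{eq:input}
\big\|\sqrt n\,x/\|x\|_2\big\|_{\psi_2}\le K.
\end{equation}
Set $Y^{(0)}=x$ and $Y^{(\ell)}=\sgn(W_\ell Y^{(\ell-1)})$. Then, with probability at least $1-e^{-cn}$ over the weights,
\[
\max_{1\le\ell\le e^{cn}}\|Y^{(\ell)}\|_{\psi_2\mid W}\le C.
\]
The expectation of this maximum is also at most $C$.
\end{theorem}

The result of \cite{ZV} on Bombari's question is the case of one layer, Gaussian weights and Gaussian input.

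\begin{proof}
We always have $\|Y^{(\ell)}\|_{\psi_2\mid W}\le C\sqrt n$ for $\ell\ge1$. So the second claim follows from the first, and we may assume that $n$ is large in terms of $K$.

Let $k=\lfloor\epsilon n\rfloor$, where $\epsilon=\epsilon(K)\in(0,1)$ is fixed in Step~4. Feed $k$ independent copies of $x$ to the same network. Let $X_\ell$ be the $k\times n$ matrix whose rows are the resulting copies of $Y^{(\ell)}$, normalized to unit length. Then
\[
X_{\ell+1}=n^{-1/2}\sgn(X_\ell W_{\ell+1}^\top).
\]
We show that $\op{X_\ell}$ stays bounded, and then convert this into a tail bound for one copy.

\medskip
\noindent\emph{Step 1: Exchanging weights and data.}
Given $X_\ell=X$, the columns of $\sqrt nX_{\ell+1}$ are independent copies of $y=\sgn(Xw)$, where $w$ is a row of weights. By \eqref{eq:sign}, $\|y\|_{\psi_2}\le C\Lambda(X)$. For $n\ge k$ independent copies of a vector $y\in\R^k$, the sample second moment matrix is within $C\sqrt{k/n}\,\|y\|_{\psi_2}^2$ of its mean in operator norm, with probability at least $1-2e^{-k}$~\cite[Remark~5.40]{Intro}. With this probability,
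\begin{equation}\label{eq:layer}
\op{X_{\ell+1}}^2\le\op{\E yy^\top}+C\sqrt\epsilon\,\Lambda(X)^2\le C\Lambda(X)^2.
\end{equation}

Let $r_0=1/50$. Call a matrix with unit rows \emph{incoherent} if distinct rows have inner products at most $r_0$ in absolute value, and all entries are at most $\eta$ in absolute value. For standard normal variables with correlation $r$, the product of the signs has mean $\frac2\pi\arcsin r$. Also $\frac2\pi\arcsin r_0<\frac34r_0$. By Lyapunov's central limit theorem in $\R^2$, we can therefore fix $\eta=\eta(K)>0$ so that $|\E y_ay_b|\le\frac34r_0$ for $a\ne b$ whenever $X$ is incoherent. By Hoeffding's inequality, if $X_\ell$ is incoherent, then so is $X_{\ell+1}$ with conditional probability at least $1-e^{-cn}$.

\medskip
\noindent\emph{Step 2: The input layer.}
By \eqref{eq:input}, the entries of $X_0$ and the inner products of its distinct rows have $\psi_2$ norms at most $K/\sqrt n$. So $X_0$ is incoherent with probability at least $1-e^{-cn}$.

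We use Talagrand's comparison inequality in the following form~\cite[Section~8.6]{HDP}. Suppose $\|Z\|_{\psi_2}\le1$, $g$ is a standard normal vector of the same dimension, and $\|\cdot\|$ is a norm dominated by the Euclidean norm. Then $\|Z\|\le C(\E\|g\|+t)$ with probability at least $1-2e^{-t^2}$. The rows of $X_0$ are independent, so $\sqrt n(X_0-\E X_0)$ has $\psi_2$ norm at most $C$ as a vector in $\R^{kn}$. Apply the inequality with $t=\sqrt n$ to the operator norm and to the entrywise $\ell_4$ norm. In both cases $\E\|g\|\le2\sqrt n$. The Frobenius norm of $\E X_0$ is at most $C$ by \eqref{eq:input}. Hence $\Lambda(X_0)\le C$ with probability at least $1-4e^{-n}$.

\medskip
\noindent\emph{Step 3: Contraction.}
Iterating \eqref{eq:layer} as it stands would lose a constant factor in each layer. To avoid this, we prove that if $X$ is incoherent with entries $\pm n^{-1/2}$, then
\begin{equation}\label{eq:contract}
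\op{\E yy^\top}\le0.8\,\op X^2+C.
\end{equation}
Write $\Sigma=XX^\top$ and $\lambda=\op\Sigma$, and let $z_1,\ldots,z_k\in\{-1,1\}^n$ be the rows of $\sqrt nX$. Let $\hat f(S)$ be the Walsh coefficients of the function $f(z)=\sgn\ip wz$ on the cube; see \cite{OD} for this formalism. The law of $w$ is invariant under sign changes and permutations of the coordinates. Averaging over them gives
\[
\E yy^\top=\sum_{d=0}^n\alpha_dP_d,\qquad
\alpha_d=\E\sum_{|S|=d}\hat f(S)^2,\qquad
(P_d)_{ab}=\binom nd^{-1}\sum_{|S|=d}\prod_{j\in S}z_{aj}z_{bj},
\]
where $\sum_d\alpha_d=1$.

We first bound the matrices. We have $\op{P_0}=k$ and $P_1=\Sigma$. Passing to complements shows that $P_{n-d}$ is conjugate to $P_d$ by a diagonal sign matrix. Next, $|(P_2)_{ab}|\le\Sigma_{ab}^2+C/n$ and $\sum_b\Sigma_{ab}^2\le\lambda$, so row sums give $\op{P_2}\le\lambda+C$.

For $3\le d\le n/2$, draw a random set $S$ of size $d$ by first choosing $d-3$ of its elements. Let $r$ be the average of $z_{aj}z_{bj}$ over the remaining indices, of which there are at least $n/2$. Given the first choice, the product over the last three elements has mean $r^3+O(1/n)$. Also $\E(r-\Sigma_{ab})^2\le2/n$. It follows that
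\[
|(P_d)_{ab}|\le\E|r|^3+C/n\le4|\Sigma_{ab}|^3+C/n.
\]
Row sums and incoherence now give $\op{P_d}\le4r_0\lambda+C$ for $3\le d\le n-3$. Altogether,
\begin{equation}\label{eq:levels}
\op{\E yy^\top}\le(\alpha_0+\alpha_n)n+(\alpha_1+\alpha_2+\alpha_{n-2}+\alpha_{n-1}+4r_0)\lambda+C.
\end{equation}

We turn to the weights $\alpha_d$. The even part of $f$ is the indicator of $\ip wz=0$. Outside an event of probability $e^{-cn}$, the vector $w$ has at least $cn$ nonzero entries. In that case this indicator has mean at most $C/\sqrt n$ over the cube, by the Erd\H os--Littlewood--Offord inequality. Hence $\alpha_0\le C/n$ and $\alpha_2\le C/\sqrt n$.

Put $q_j=\hat f(\{j\})$. Since $f$ is monotone in each variable, its $j$th discrete derivative takes values in $\{0,1\}$ or in $\{0,-1\}$. Therefore $\sum_{S\ni j}\hat f(S)^2=|q_j|$ and $|\hat f(\{1,\ldots,n\})|\le|q_j|$ for every $j$. As $\|q\|_2\le1$, we get $\sum_dd\alpha_d\le\sqrt n$ and $\alpha_n\le1/n$. In particular, $\alpha_{n-2}+\alpha_{n-1}\le C/\sqrt n$.

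For $\alpha_1$ we follow the proof of the $2/\pi$ theorem~\cite[Section~5.4]{OD}. The Berry--Esseen theorem, in its uniform and $L^1$ forms, gives
\begin{gather*}
\|q\|_\infty\le\Prob_z\big(|\ip wz|\le2\|w\|_\infty\big)\le C\|w\|_\infty/\|w\|_2\quad(w\neq0),\\
\|q\|_2^2=\E_zf(z)\ip qz\le\E_z|\ip qz|\le\sqrt{2/\pi}\,\|q\|_2+C\|q\|_\infty.
\end{gather*}
Thus $\|q\|_2^2\le2/\pi+C\|q\|_\infty$. The ratio $\|w\|_\infty/\|w\|_2$ tends to $0$ in probability, at a rate depending only on $K$, so $\alpha_1\le2/\pi+o(1)$. Since $2/\pi+4r_0<0.72$, inequality \eqref{eq:levels} implies \eqref{eq:contract}.

\medskip
\noindent\emph{Step 4: Iteration.}
For $\ell\ge1$ we have $\Lambda(X_\ell)=\op{X_\ell}+\sqrt{k/n}\le2\op{X_\ell}$. Fix $\epsilon$ so small that, for incoherent $X_\ell$, \eqref{eq:layer} and \eqref{eq:contract} give
\[
\op{X_{\ell+1}}^2\le0.9\,\op{X_\ell}^2+C.
\]
By Steps 1 and 2, the recursion starts from an incoherent $X_1$ with $\op{X_1}\le C$, up to an event of exponentially small probability. At each later layer, the conditional probability that the recursion or incoherence fails is also exponentially small. By a union bound, there are constants $D\ge1$ and $c_1>0$ such that the event
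\[
\mathcal E=\big\{\op{X_\ell}>D\text{ for some }1\le\ell\le e^{c_1n}\big\}
\]
has probability at most $e^{-2c_1n}$, jointly in the weights and the inputs.

\medskip
\noindent\emph{Step 5: From many inputs to one.}
By Markov's inequality, with probability at least $1-e^{-c_1n}$ the weights satisfy $\Prob(\mathcal E\mid W)\le e^{-c_1n}$. Fix such weights, a layer $1\le\ell\le e^{c_1n}$, a unit vector $v$, and a number $t$ with $2D/\sqrt\epsilon\le t\le\sqrt n$. Put $s=\lceil D^2n/t^2\rceil$, so that $s\le2D^2n/t^2\le k$.

If each of the first $s$ copies satisfies $|\ip v{Y^{(\ell)}}|>t$, then $\|X_\ell v\|_2^2>st^2/n\ge D^2$, and $\mathcal E$ occurs. The copies are independent given the weights. Hence
\[
\Prob\big(|\ip v{Y^{(\ell)}}|>t\mid W\big)\le e^{-c_1n/s}\le e^{-c_1t^2/(2D^2)}.
\]
For $t>\sqrt n$ this probability is zero, and the range $t<2D/\sqrt\epsilon$ only affects the constant. The chosen set of weights does not depend on $v$, $t$ or $\ell$, so the theorem follows.
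\end{proof}

\begin{remark}[Optimality of the assumption and of the depth]
Let the weights be Gaussian and put $u=x/\|x\|_2$. For a unit vector $\theta$, we have $\E_W\ip{W_1\theta}{Y^{(1)}}=n\sqrt{2/\pi}\,\ip\theta u$. By convexity of the $\psi_2$ norm,
\[
cn\,\|\ip\theta u\|_{\psi_2}\le\E\big[\|W_1\theta\|_2\,\|Y^{(1)}\|_{\psi_2\mid W}\big]\le C\sqrt n\,\E\|Y^{(1)}\|_{\psi_2\mid W}.
\]
The last step uses $\E(\|W_1\theta\|_2-\sqrt n)_+\le C$ and $1\le\|Y^{(1)}\|_{\psi_2\mid W}\le C\sqrt n$. So \eqref{eq:input} is necessary already for one layer. It therefore characterizes the inputs for which Bombari's question has a positive answer.

The exponential order of the depth is also optimal. A Gaussian layer sends any two points of the cube to equal or opposite points with probability at least $2^{-n}$, and later layers almost surely preserve this relation. For $\ell>3n2^n$, a union bound over pairs shows that, with probability at least $1-e^{-n}$, the vector $Y^{(\ell)}$ takes values in a single antipodal pair. Then $\|Y^{(\ell)}\|_{\psi_2\mid W}\ge\sqrt n$.
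\end{remark}

\begin{remark}[Relation to correlation maps]
The evolution of the correlation of two inputs through a wide random network is a standard subject; see, for example, \cite{Poole}. For the sign function the correlation map is $\frac2\pi\arcsin$, and its slope $2/\pi<1$ at the origin drives Step~3. Estimate \eqref{eq:contract} is a version of this contraction in operator norm, for linearly many inputs and for weights that may be discrete.
\end{remark}

\begin{thebibliography}{CDP15}

\bibitem[BK18]{BK} R.~F. Barber and M.~Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46 (2018), 3422--3450.

\bibitem[BG10]{BG} S.~G. Bobkov and F.~G\"otze. Concentration of empirical distribution functions with applications to non-i.i.d.\ models. \emph{Bernoulli} 16 (2010), 1385--1414.

\bibitem[Cha07]{Chat} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138 (2007), 305--321.

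\bibitem[CDP15]{CDP} W.-K. Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280 (2015), 643--689.

\bibitem[LT79]{LT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II: Function Spaces}. Springer, 1979.

\bibitem[Mar86]{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.

\bibitem[O'D14]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PL+16]{Poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem[Rot26]{Roth} V.~Roth. Preprint on McDiarmid's inequality under dependence, 2026. Cited as described in \cite{ZV}.

\bibitem[Tik80]{Tikh} A.~N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25 (1980), 790--809.

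\bibitem[Vaa85]{Vaaler} J.~D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.

\bibitem[Ver12]{Intro} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012, 210--268.

\bibitem[Ver18]{HDP} R.~Vershynin. \emph{High-Dimensional Probability}. First edition, Cambridge University Press, 2018.

\bibitem[ZV26]{ZV} G.~Zou and R.~Vershynin. On the subgaussianity of quantized linear maps: An AI-assisted note. arXiv:2605.27563, 2026.

\end{thebibliography}

\end{document}
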